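# Decentralized Min-Max Optimization with Private Maximizers: Optimal Sample Complexity and an All-or-Nothing Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic nonconvex strongly concave (NC-SC) min-max optimization over $n$ agents that share the minimization variable and keep their own maximization variables. You, Huang and Pu proved a sample complexity of $O(\kappa^3\varepsilon^{-4})$ for this problem, with factors that depend on the network. Under the same assumptions, we show that the optimal sample complexity is $\Theta(\kappa\varepsilon^{-4})$, up to absolute constants, for every $n$ and every connected graph. Thus no number of agents gives a speedup in the worst case. The lower bound holds for all randomized algorithms, with free communication and additive Gaussian noise. We also locate the point where speedup is lost. If the gradient dissimilarity is $\zeta$, the leading term improves by a factor $n$ when $\zeta\le c\varepsilon/\sqrt\kappa$, and by at most a constant when $\zeta> C\varepsilon/\sqrt\kappa$.

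## 1 Introduction

In adversarial and distributionally robust training, a common model is often fitted against adversaries that depend on local data. You, Huang and Pu [1] formulate this task as

$$
\min_{x\in\mathbb R^d}\ \Phi(x):=\frac1n\sum_{i=1}^n\Phi_i(x),\qquad \Phi_i(x):=\max_{y_i\in\mathcal Y_i}f_i(x,y_i).\tag{1.1}
$$

Only agent $i$ can sample gradients of $f_i$. Each $f_i$ is $L$-smooth and $\mu$-strongly concave in $y_i$, and $\kappa=L/\mu$. The goal is an *$\varepsilon$-stationary point*, that is, an output $\hat x$ with $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\varepsilon^2$.

The main theorem of [1] gives the method DSGTA a sample complexity of $O(\kappa^3\varepsilon^{-4})$. It leaves open the correct power of $\kappa$, and whether $n$ agents can finish faster than one. The second question is delicate. The noise in $y_i$ cannot be averaged across agents directly, but only the average of the gradients $\nabla\Phi_i$ matters. We answer both questions.

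### 1.1 Related Works

For one agent with exact gradients, gradient descent ascent needs $O(\kappa^2\varepsilon^{-2})$ iterations [2], and accelerated proximal methods need $\tilde O(\sqrt\kappa\varepsilon^{-2})$ [3, 4]. With stochastic gradients, SAPD+ [5] improves the bound $O(\kappa^3\varepsilon^{-4})$ of [2] to $O(\kappa\varepsilon^{-4})$, in terms of an initial primal-dual gap. Zhou [6] and Zhang, Wu and Yang [7] prove matching lower bounds for zero-respecting algorithms. Lower bounds involving the dual diameter appear in [9] for merely concave problems.

The closest result is due to Wu et al. [8]. For one agent, unconstrained $y$ and arbitrary randomized algorithms, they identify the stochastic terms $\kappa L\Delta\sigma^2\varepsilon^{-4}+\kappa^2\sigma^2\varepsilon^{-2}$, up to the tenth power of a logarithm.

The $\varepsilon^{-4}$ lower bounds in [6–8] reveal each new coordinate through a rare random event. If such an instance is copied to $n$ agents, one of them sees the event $n$ times sooner. This gives only $\Omega(\kappa n^{-1}\varepsilon^{-4})$ for (1.1).

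Most decentralized NC-SC methods, such as [10, 11], impose consensus on $y$. Problem (1.1) is treated with exact gradients in [12], and with exact or stochastic gradients in [1].

### 1.2 Main Contribution

The paper has three contributions.

First, we improve the main theorem of [1] from $\kappa^3\varepsilon^{-4}$ to $\kappa\varepsilon^{-4}$ and remove the network from the sample complexity. This order is to be expected from [5, 8]. Our bound also has no logarithms in either stochastic term, allows constraints, and uses the primal gap. The method needs only $\tilde O(\sqrt\kappa\varepsilon^{-2})$ network averages.

Second, we prove a matching lower bound for every $n$. This is the principal result, and it improves the bound inherited from [6–8] by a factor $n$. In the hard instance, all the $\Phi_i$ are equal and the $x$-gradients are exact. The noise is additive Gaussian, so each answer is the gradient of a smooth sample loss, a case raised in [6] for $n=1$.

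Third, we determine how the stochastic terms depend on the dissimilarity $\zeta$ and the dual diameter $D$. Each term passes from linear speedup to no speedup as $\zeta$ grows by a constant factor.

| Result | Setting | Leading sample complexity |
|---|---|---|
| DSGTA [1] | $n$ agents, spectral gap $1-\lambda$ | $O\big((\frac{\kappa^3}{\sqrt{1-\lambda}}+\frac{\kappa^2}{(1-\lambda)^2})\varepsilon^{-4}\big)$ |
| SAPD+ [5] | one agent, primal-dual gap | $O(\kappa\varepsilon^{-4})$ |
| Wu et al. [8] | one agent, no constraints | $\tilde\Theta(\kappa\varepsilon^{-4})$ |
| This work | every $n$ and every graph | $\Theta(\kappa\varepsilon^{-4})$ |
| This work | in addition, $\zeta\le c\varepsilon/\sqrt\kappa$ | $\Theta(\kappa n^{-1}\varepsilon^{-4})$ |

*Table 1. Sample complexities for small $\varepsilon$.*

### 1.3 Notation

The letters $c,C$ and the symbols $O,\Omega,\Theta$ involve only positive absolute constants, which may change between occurrences. On $\mathcal Y=\prod_i\mathcal Y_i$ we use the inner product $\langle y,y'\rangle=\frac1n\sum_i\langle y_i,y_i'\rangle$. The projection $\Pi$ onto $\mathcal Y$ acts separately at each agent. The unit ball of $\mathbb R^q$ is $\mathbb B^q$.

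### 1.4 Organization

Section 2 gives the assumptions and the algorithms. Section 3 states the lemmas, which are proved in the Appendix. Section 4 proves the main results, and Section 5 concludes.

## 2 Setup and Algorithms

### 2.1 Assumptions

The first four assumptions are those of [1].

**Assumption 2.1.** The communication graph $\mathcal G$ is undirected and connected.

**Assumption 2.2.** Each $\mathcal Y_i$ is convex and compact, with diameter at most $D$. Each $f_i(x,\cdot)$ is $\mu$-strongly concave, where $0<\mu\le L$. On $\mathbb R^d\times\mathcal Y_i$,
$$\|\nabla f_i(x,y)-\nabla f_i(x',y')\|\le L(\|x-x'\|+\|y-y'\|).$$

**Assumption 2.3.** With the starting point placed at the origin, $\Phi(0)-\inf\Phi\le\Delta$.

**Assumption 2.4.** An oracle call by agent $i$ at a point of $\mathbb R^d\times\mathcal Y_i$ returns an unbiased estimate of $\nabla f_i$ with variance at most $\sigma^2$. Every call uses a fresh independent sample.

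The last assumption is optional. We write $\zeta=\infty$ when it is not imposed.

**Assumption 2.5.** The sets $\mathcal Y_i$ coincide, and $\bar f=\frac1n\sum_if_i$ satisfies $\frac1n\sum_i\|\nabla f_i-\nabla\bar f\|^2\le\zeta^2$ at every point.

By [2, Lemma 4.3], Assumption 2.2 implies that $\Phi_i$ is $2\kappa L$-smooth and that $\nabla\Phi_i(x)=\nabla_xf_i(x,\hat y_i(x))$, where $\hat y_i(x)$ is the maximizer.

In a *sampling round*, every agent makes at most one oracle call. The *sample complexity* of an algorithm is its deterministic budget of sampling rounds. This is the quantity bounded in [1], namely the number of iterations times the batch size. In the lower bound, the queries and the output may be arbitrary measurable functions of a shared random seed and all answers from earlier rounds.

An *averaging* gives every agent the mean of $n$ local vectors. As in [13], we implement it by summing up a breadth-first spanning tree and broadcasting the result. This takes at most $2\operatorname{diam}(\mathcal G)$ rounds of communication between neighbors.

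### 2.2 Algorithms

For a center $z\in\mathbb R^d$, define
$$F_z(x,y)=\frac1n\sum_if_i(x,y_i)+L\|x-z\|^2,$$
$$P_z(x)=\max_{y\in\mathcal Y}F_z(x,y),\qquad \Psi_z(y)=\min_xF_z(x,y),\qquad G_z(x,y)=P_z(x)-\Psi_z(y).$$
In our inner product, $\nabla_yF_z=(\nabla_yf_i)_{i\le n}$, so ascent in $y$ needs no communication. Fix $y^\circ\in\mathcal Y$, with equal components if Assumption 2.5 holds. All batch sizes below are per agent.

Algorithm 1 is accelerated ascent on $\Psi_z$ with an inexact oracle in the sense of [14]. It recovers a primal point by weighted averaging, as in [15].

**Algorithm 1: $\mathrm{Contract}(z,x,y,\tau)$.** Set $u^0=v^0=y$ and
$$\theta=(6\kappa)^{-1/2},\quad m=\lceil7/\theta\rceil,\quad \tau'=\tau/20,\quad J=\lceil\log_{3/2}(108000\kappa/\theta)\rceil .$$
For $k=0,\dots,m-1$:

1. Set $w^k=(u^k+\theta v^k)/(1+\theta)$ and $c^k=(1-\theta)v^k+\theta w^k$.
2. Starting from $x$, take $J$ stochastic gradient steps on $F_z(\cdot,w^k)$ with stepsize $1/(3L)$. Step $j=1,\dots,J$ uses one averaging and batch size $b_j=1+\lfloor9(3/4)^{J-j}\sigma^2/(L\theta\tau')\rfloor$. Call the result $x^k$.
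3. Estimate $\nabla_yF_z(x^k,w^k)$ by $g^k$, with batch size $1+\lfloor\theta\sigma^2/(\mu\tau')\rfloor$.
4. Set $v^{k+1}=\Pi(c^k+\theta g^k/\mu)$ and $u^{k+1}=(1-\theta)u^k+\theta v^{k+1}$.

Return $x^+=\sum_k\omega_kx^k/\sum_k\omega_k$ and $y^+=u^m$, where $\omega_k=\theta(1-\theta)^{m-1-k}$.

**Algorithm 2: $\mathrm{Solve}(z,\tau,E)$.**

1. Estimate $\nabla_yF_z(z,y^\circ)$ by $g$, with batch size $1+\lfloor\sigma^2/(L\tau)\rfloor$. Set $x=z$ and $y=\Pi(y^\circ+g/L)$.
2. Let $I=\lceil\log_2(2+(18E+2LD^2)/\tau)\rceil$. For $j=I,\dots,1$, replace $(x,y)$ by $\mathrm{Contract}(z,x,y,2^{j-2}\tau)$. Return $(x,y)$.

Under Assumption 2.5, to *pool* a problem is to replace it by the one-agent problem whose objective is the mean of the local objectives. The network simulates this agent with oracle variance $\sigma^2/n$, using one averaging per batch.

The full method takes coarse proximal steps and then refines once, as in [8]. We run it with $L$ doubled, so that each $f_i$ is $L/2$-smooth. This changes only absolute constants. The subroutines always use the parameters of the problem to which they are applied.

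**Algorithm 3: Decentralized Proximal Accelerated Ascent (DPAA).** Set
$$\tau=\frac{\varepsilon^2}{1200L},\qquad T=1+\lceil\Delta/\tau\rceil,\qquad \nu=\min\{L/2,\ \tau/D^2\}.$$

- *Stage I.* Use the functions $f_i(x,y_i)-\frac\nu2\|y_i-y_i^\circ\|^2$, and pool them if $\zeta^2\le(\mu+\nu)\tau$. Compute $(z^0,y^0)=\mathrm{Solve}(0,\tau,\Delta+\tau)$. For $1\le t<T$, compute $(z^t,y^t)=\mathrm{Contract}(z^{t-1},z^{t-1},y^{t-1},\tau)$. Draw one common $z$ uniformly from $z^0,\dots,z^{T-1}$.
- *Stage II.* Use the functions $f_i$, and pool them if $\kappa^2\zeta^2\le L\tau$. Output the first component $\hat x$ of $\mathrm{Solve}(z,\tau/\kappa,22\tau)$.

## 3 Preliminary Analysis

The function $F_z(\cdot,y)$ is $L$-strongly convex and $3L$-smooth. The function $P_z$ is $L$-strongly convex and $4\kappa L$-smooth. Let $p$ minimize $P_z$, and put
$$P_z^*=P_z(p),\qquad y^*=(\hat y_i(p))_{i\le n},\qquad \mathcal E(z)=\Phi(z)-P_z^*.$$
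Since $\nabla_xF_z(p,y^*)=\nabla P_z(p)=0$, we have $\max\Psi_z=\Psi_z(y^*)=P_z^*$. We also have $\|\nabla_xF_z(x,y)\|\le3L\|x-p\|+L\|y-y^*\|$. Hence
$$F_z(x,y)-\Psi_z(y)\le\frac{\|\nabla_xF_z(x,y)\|^2}{2L}\le18(P_z(x)-P_z^*)+L\|y-y^*\|^2.\tag{3.1}$$

The first two lemmas describe the subroutines under Assumptions 2.1, 2.2 and 2.4.

**Lemma 3.1.** For fixed inputs, Algorithm 1 satisfies $\mathbb EG_z(x^+,y^+)\le\frac1{12}G_z(x,y)+\tau$. It uses $O(\sqrt\kappa\log2\kappa)$ averagings and $O(\sqrt\kappa\log2\kappa+\sigma^2/(\mu\tau))$ sampling rounds.

*Proof.* See Appendix A.1.

**Lemma 3.2.** If the possibly random input $z$ satisfies $\mathbb E\mathcal E(z)\le E$, then Algorithm 2 returns a pair with $\mathbb EG_z(x,y)\le\tau$. It uses $O(I\sqrt\kappa\log2\kappa)$ averagings and $O(I\sqrt\kappa\log2\kappa+\sigma^2/(\mu\tau))$ sampling rounds.

*Proof.* See Appendix A.2.

The next lemma moves the center and converts a gap into a gradient bound. Gap recursions of this kind are used in [5].

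**Lemma 3.3.** For all $z,x\in\mathbb R^d$ and $y\in\mathcal Y$,
$$G_x(x,y)\le6G_z(x,y)+4(\Phi(z)-\Phi(x)),\tag{3.2}$$
$$\|\nabla\Phi(x)\|^2\le48\kappa L\,G_z(x,y)+24L\,\mathcal E(z).\tag{3.3}$$

*Proof.* See Appendix A.3.

**Lemma 3.4.** Under Assumptions 2.2 and 2.5, the pooled primal function $\bar\Phi=\max_y\bar f(\cdot,y)$ satisfies
$$\Phi-\frac{\zeta^2}{2\mu}\le\bar\Phi\le\Phi,\qquad\|\nabla\Phi-\nabla\bar\Phi\|\le2\kappa\zeta .$$

*Proof.* See Appendix A.4.

We turn to the lower bound. Each step of progress will require some agent to find a hidden unit vector, which we call its *key*. Under Gaussian noise, the chance of finding a key early is exponentially small in the dimension. In high dimension, it therefore stays small after a union bound over all agents.

**Lemma 3.5.** Let $v$ be uniform on the unit sphere of $\mathbb R^q$. A procedure with a seed independent of $v$ runs for $N$ rounds. In each round it chooses $k$ pairs $(a,y)\in[0,1]\times\mathbb B^q$, using the answers from earlier rounds. For each pair it receives $\langle v,y\rangle$ and $av+\xi$, with a fresh $\xi\sim\mathcal N(0,s^2I_q/q)$. If $k(N-1)\le s^2/64$ and $q>kN$, then
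$$\mathbb P\big(\langle v,y\rangle\ge\tfrac12\text{ for some chosen }y\big)\le5^{kN/2}e^{-q/128}.$$

*Proof.* See Appendix A.5.

We now place keys along a nonconvex chain. Randomly rotated chains and smooth indicators of progress come from [16, 17]. Encoding a chain through squares in the dual variable appears in [6–8]. The new ingredient is the passage through a private key.

Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\psi(r)=\Gamma(4r-3)$ and $\pi(r)=r\,\Gamma(2|r|-1)$. Fix a smooth nondecreasing $\phi\ge0$ with $\phi'=0$ outside $[-2,7]$ and $\phi'\ge7$ on $[-1,6]$.

For $w\in\mathbb R^T$, set $w_0=6$ and $r_t=\|(\pi(w_t),\dots,\pi(w_T))\|$. Define
$$H(w)=-\sum_{t=1}^T\Gamma(w_{t-1}-5)\phi(w_t),$$
$$a_t(w)=\Gamma(w_{t-1}-4)\Gamma(3-r_t),\qquad B_t(w)=\Gamma(w_{t-1}-5)\Gamma(2-r_t)\big(\phi(w_t)-\phi(0)\big).$$

Take orthonormal vectors $e_0,\dots,e_T\in\mathbb R^d$ and unit keys $v_{it}\in\mathbb R^q$. For a radius $\varrho$, let $\rho(x)=x\,\Gamma(2-\|x\|/\varrho)$, and substitute $w_t=\langle e_t,\rho(x)\rangle$ for $t\ge1$. One agent's dual variable is $y=(y^1,y^2,y^3)\in\mathbb B^d\times\mathbb B^q\times\mathbb B^d$. With sums over $1\le t\le T$, put
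$$c_i^1=\sum_ta_t(w)e_{t-1},\qquad c_i^2=\sum_t\psi(\langle e_{t-1},y^1\rangle)v_{it},\qquad c_i^3=\sum_t\psi(\langle e_{t-1},y^1\rangle)\psi(\langle v_{it},y^2\rangle)e_t,$$
$$g_i(x,y)=\frac{\|x\|^2}2+H(w)-\sum_{j=1}^3\frac{M_j}2\|y^j-c_i^j\|^2+\sum_tB_t(w)\big(1-\psi(\langle e_t,y^3\rangle)\big).\tag{3.4}$$
The squares pass information in the order $e_{t-1}\to v_{it}\to e_t$. The last sum prevents $H$ from revealing $e_t$ directly.

**Lemma 3.6.** There are absolute constants $M_1,M_2,M_3$ and a radius $\varrho=O(\sqrt T)$ with the following properties.

(a) Each $g_i$ is $C$-smooth and $1$-strongly concave in $y$. Also, $\nabla_xg_i=\nabla_xg_j$ and $\|\nabla_yg_i-\nabla_yg_j\|\le C$ for all $i,j$.

(b) For every $i$, $\max_yg_i(x,y)=\Phi_0(x):=\frac12\|x\|^2+H(w)$. Moreover, $\Phi_0(0)-\inf\Phi_0\le CT$, and $\|\nabla\Phi_0(x)\|\ge1$ whenever $w_T<6$.

(c) Let $g_i^t$ be (3.4) with $e_t,\dots,e_T$ replaced by zero. Call $(x,y)$ *$t$-safe* for agent $i$ if
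$$\langle v_{it},y^2\rangle<\tfrac12\quad\text{and}\quad|\langle e_l,\rho(x)\rangle|,\ |\langle e_l,y^1\rangle|,\ |\langle e_l,y^3\rangle|<\tfrac12\ \text{ for all }l\ge t.$$
At such points, $\nabla g_i=\nabla g_i^t$. The function $g_i^t$ does not involve $v_{il}$ for $l>t$. It involves $v_{it}$ only through the summand $M_2\psi(\langle e_{t-1},y^1\rangle)\langle v_{it},y^2\rangle$.

*Proof.* See Appendix A.6.

## 4 Main Results

Define
$$K=1+\frac{L\Delta}{\varepsilon^2},\qquad\kappa_\varepsilon=\min\Big\{\kappa,\ 1+\frac{L^2D^2}{\varepsilon^2}\Big\},$$
$$R=\Big[\sqrt{\kappa_\varepsilon}\,K+\sqrt\kappa\log\big(2\kappa(K+L^2D^2/\varepsilon^2)\big)\Big]\log2\kappa .$$
For a threshold constant $a>0$, let
$$Q_a=\Big(\frac{\kappa_\varepsilon K}{n_1}+\frac{\kappa^2}{n_2}\Big)\frac{\sigma^2}{\varepsilon^2},\qquad
n_1=\begin{cases}n,&\zeta\le a\varepsilon/\sqrt{\kappa_\varepsilon},\\1,&\text{otherwise},\end{cases}\qquad
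n_2=\begin{cases}n,&\zeta\le a\varepsilon/\kappa,\\1,&\text{otherwise}.\end{cases}$$

**Theorem 4.1 (upper bound).** There is an absolute constant $c>0$ such that the following holds under Assumptions 2.1–2.5, for every $\zeta\in[0,\infty]$ and $\varepsilon>0$. DPAA outputs an $\varepsilon$-stationary point with sample complexity $O(Q_c+R)$, using $O(R)$ averagings.

*Proof.* Let $\tilde\Phi$ and $\hat\Phi$ be the primal functions of Stages I and II, and mark the associated quantities in the same way.

The regularizer lowers the primal function by at most $\nu D^2/2\le\tau/2$, and it does not change $\zeta$. By Lemma 3.4, pooling lowers it by at most $\tau/2$ in either stage. Therefore
$$\Phi-\tau\le\tilde\Phi,\hat\Phi\le\Phi,\qquad\|\nabla\Phi-\nabla\hat\Phi\|^2\le4L\tau.\tag{4.1}$$
In particular, $\tilde{\mathcal E}(0)\le\tilde\Phi(0)-\inf\tilde\Phi\le\Delta+\tau$.

Put $z^{-1}=0$, $\gamma_{-1}=0$, and $\gamma_t=\mathbb E\tilde G_{z^t}(z^t,y^t)$ for $t\ge0$. Lemmas 3.1 and 3.2 give $\mathbb E\tilde G_{z^{t-1}}(z^t,y^t)\le\gamma_{t-1}/12+\tau$. By (3.2),
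$$\gamma_t\le\tfrac12\gamma_{t-1}+6\tau+4\,\mathbb E\big[\tilde\Phi(z^{t-1})-\tilde\Phi(z^t)\big],\qquad0\le t<T.$$
Summing gives $\frac12\sum_t\gamma_t\le6T\tau+4(\Delta+\tau)\le10T\tau$. Since $\tilde{\mathcal E}(z^t)\le\tilde G_{z^t}(z^t,y^t)$, we obtain $\mathbb E\tilde{\mathcal E}(z)\le20\tau$. Then (4.1) gives $\mathbb E\hat{\mathcal E}(z)\le22\tau$.

Lemma 3.2 now applies to Stage II, and (3.3) yields $\mathbb E\|\nabla\hat\Phi(\hat x)\|^2\le576L\tau$. By (4.1), $\mathbb E\|\nabla\Phi(\hat x)\|^2\le1160L\tau\le\varepsilon^2$.

It remains to count. Stage I has condition number $\tilde\kappa=L/(\mu+\nu)=O(\kappa_\varepsilon)$, and $T=O(K)$. For small $c$, Stage I pools whenever $\zeta\le c\varepsilon/\sqrt{\kappa_\varepsilon}$, and Stage II pools whenever $\zeta\le c\varepsilon/\kappa$. The stochastic costs in Lemmas 3.1 and 3.2 thus sum to
$$O\Big(\frac{T\tilde\kappa\sigma^2}{n_1L\tau}+\frac{\kappa^2\sigma^2}{n_2L\tau}\Big)=O(Q_c).$$
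The remaining costs sum to $O(R)$. ∎

**Theorem 4.2 (lower bound).** There is an absolute constant $C$ with the following property. Let $n\ge1$, $\sigma>0$, $\zeta\in[0,\infty]$, $\kappa_\varepsilon\ge C$ and $L\Delta\ge C\varepsilon^2$. Suppose that a randomized algorithm outputs an $\varepsilon$-stationary point on every instance of Assumptions 2.2–2.5, in every dimension. Then its sample complexity is $\Omega(Q_C)$. This holds even with free communication, exact $x$-gradients and additive Gaussian noise.

*Proof.* We use one family of instances for each term of $Q_C$. Let $k\in\{1,n\}$ be the number of agents that share each key. For $k=1$, all keys are independent and uniform on the sphere. For $k=n$, all agents use one such sequence of keys, so their objectives coincide. It suffices to show failure on average over a random instance.

*Step 1: scaling the first family.* Draw $(e_0,\dots,e_T)$ as a uniform orthonormal frame, independent of the keys. Let $L_1$ be $L$ divided by the smoothness constant in Lemma 3.6(a). Set
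$$f_i(x,y)=\frac{4\varepsilon^2}{L_1}\,g_i\Big(\frac{L_1x}{2\varepsilon},\frac{\alpha L_1y}{2\varepsilon}\Big),\qquad\alpha=\frac{C_1}{\sqrt{\kappa_\varepsilon}},\qquad T=\Big\lfloor\frac{c_1L\Delta}{\varepsilon^2}\Big\rfloor,$$
and scale the dual domain accordingly.

For a large absolute constant $C_1$, the concavity modulus $\alpha^2L_1$ is at least $\mu$, and the diameter $4\sqrt3\,\varepsilon/(\alpha L_1)$ is at most $D$. For small $c_1$, Assumption 2.3 holds. For large $C$, we have $T=\Omega(K)$ and $\alpha\le1$, so $f_i$ is $L$-smooth. The dissimilarity is $O(\alpha\varepsilon)$ if $k=1$ and zero if $k=n$. Thus $k=n_1$ is admissible.

The oracle adds $\mathcal N(0,\sigma^2I_q/q)$ noise to the $y^2$-gradient and is otherwise exact. We work from now on in the units of $g_i$. There the noise is $M_2\xi$, with $\xi\sim\mathcal N(0,s^2I_q/q)$ and
$$s^2=\Big(\frac{\sigma}{2M_2\alpha\varepsilon}\Big)^2=\Omega\Big(\frac{\kappa_\varepsilon\sigma^2}{\varepsilon^2}\Big).$$

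*Step 2: an auxiliary run.* Put $N=1+\lfloor s^2/(64k)\rfloor$. Suppose the algorithm uses at most $TN$ rounds, and pad it so that every agent makes exactly $TN$ calls. Divide the rounds into $T$ phases of length $N$. We use a coupling argument, as in [8]. In the auxiliary run, calls in phase $t$ are answered with $\nabla g_i^t$ in place of $\nabla g_i$. The seed and the noise are the same as in the real run.

Fix a key $v_{it}$. By Lemma 3.6(c), the auxiliary run does not involve it before phase $t$. During phase $t$, it enters only the answers to the $k$ agents that hold it. Each such answer can be computed from
$$\langle v_{it},y^2\rangle,\qquad\psi(\langle e_{t-1},y^1\rangle)v_{it}+\xi,$$
together with the query, the frame and the other keys. We may therefore apply Lemma 3.5, treating all the remaining randomness as the seed. A union bound shows that the first safety condition fails somewhere with probability at most $nT\,5^{kN/2}e^{-q/128}$. For large $q$, this is at most $1/4$.

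Next, the auxiliary queries in phase $t$ depend on the frame only through $e_0,\dots,e_{t-1}$. The same is true of the output, with $t=T$. Given these vectors, each $e_l$ with $l\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. The vectors $\rho(x),y^1,y^3$ have norm $O(\sqrt T)$. By Chebyshev's inequality, each remaining safety condition fails with probability $O(T/(d-T))$. The same bound applies to the condition $|w_T|<1/2$ at the output. The number of conditions does not depend on $d$, so for large $d$ their total failure probability is at most $1/4$.

With probability at least $1/2$, all these conditions hold. Lemma 3.6(c) and induction over rounds then show that the real and auxiliary runs coincide. By Lemma 3.6(b), the output satisfies $\|\nabla\Phi(\hat x)\|\ge2\varepsilon$ in the original units. Hence $\mathbb E\|\nabla\Phi(\hat x)\|^2\ge2\varepsilon^2$, a contradiction. The sample complexity therefore exceeds
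$$TN=\Omega\Big(\frac{\kappa_\varepsilon K\sigma^2}{n_1\varepsilon^2}\Big).$$

*Step 3: the second family.* As in [8], we hide a uniform sign $\chi$, but we place it behind a key. For $x\in\mathbb R$, $(y^1,y^2)\in[-1,1]\times\mathbb B^q$ and $0<\alpha\le1$, let
$$g_i(x,y)=xy^1-\alpha\Big[\frac M2(y^1)^2+\frac M2\|y^2-v_i\|^2-\chi y^1\psi(\langle v_i,y^2\rangle)\Big].$$
The last term in the bracket has a bounded Hessian. So for a large absolute constant $M$, the function $g_i$ is $\alpha$-strongly concave in $y$ and $O(1)$-smooth.

Since $\psi'(1)=0$, the point $y^2=v_i$ is optimal for every $y^1$. The common primal function is thus
$$\Phi_0(x)=\max_{|r|\le1}\Big\{(x+\alpha\chi)r-\frac{\alpha M}2r^2\Big\}.$$
It is nonnegative, $\Phi_0(0)\le1$, and $|\Phi_0'(x)|\ge1/M$ whenever $\chi x\ge0$.

Let $L_1$ be $L$ divided by the smoothness constant of this family. Put $\varepsilon_0=3M\varepsilon$, $\alpha=\mu/L_1$, and
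$$f_i(x,y)=\frac{\varepsilon_0^2}{L_1}\,g_i\Big(\frac{L_1x}{\varepsilon_0},\frac{L_1y}{\varepsilon_0}\Big).$$
The diameter is $O(\varepsilon/L)$ and the initial gap is $O(\varepsilon^2/L)$. For large $C$, we have $\alpha\le1$, and Assumptions 2.2 and 2.3 hold. The dissimilarity is $O(\varepsilon/\kappa)$ if $k=1$ and zero if $k=n$, so $k=n_2$ is admissible.

Use the same Gaussian oracle, and form the auxiliary run by deleting the term containing $\chi$. Lemma 3.5 applies with $a=1$ and $s=\sigma/(\alpha M\varepsilon_0)=\Omega(\kappa\sigma/\varepsilon)$. For large $q$, the two runs agree for $1+\lfloor s^2/(64k)\rfloor$ rounds with probability at least $3/4$.

If the algorithm stops within these rounds, its auxiliary output is independent of $\chi$. That output satisfies $\chi\hat x\ge0$ with probability at least $1/2$. The real output then has $|\Phi'(\hat x)|\ge3\varepsilon$ with probability at least $1/4$, a contradiction. This proves the bound $\Omega(\kappa^2\sigma^2/(n_2\varepsilon^2))$.

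The larger of the two bounds is $\Omega(Q_C)$. ∎

**Corollary 4.3 (the setting of [1]).** Let Assumptions 2.1–2.4 hold, with $\kappa\ge C$ and $\Delta,D,\sigma>0$. For all $\varepsilon$ below a threshold independent of $n$ and $\mathcal G$, the optimal sample complexity is
$$\Theta\Big(\frac{\kappa L\Delta\sigma^2}{\varepsilon^4}\Big).$$
DPAA attains it with $O(\operatorname{diam}(\mathcal G)\sqrt\kappa\log(2\kappa)L\Delta\varepsilon^{-2})$ communication rounds.

*Proof.* Take $\zeta=\infty$ in both theorems. For small $\varepsilon$, we have $\kappa_\varepsilon=\kappa$ and the displayed term dominates. None of the terms depends on $n$. ∎

**Remark 4.1 (all-or-nothing speedup).** Outside two constant-factor windows for $\zeta$, we have $Q_c=Q_C$. When $\kappa_\varepsilon=\kappa$, the optimal stochastic cost is as follows.

| Dissimilarity | Cost, in units of $\sigma^2/\varepsilon^2$ |
|---|---|
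| $\zeta\le c\varepsilon/\kappa$ | $(\kappa K+\kappa^2)/n$ |
| $C\varepsilon/\kappa<\zeta\le c\varepsilon/\sqrt\kappa$ | $\kappa K/n+\kappa^2$ |
| $\zeta>C\varepsilon/\sqrt\kappa$ | $\kappa K+\kappa^2$ |

In particular, no fixed bound $\zeta>0$ preserves a speedup as $\varepsilon\to0$.

**Remark 4.2 (the single-sample bound in [1]).** Corollary 4.1.2 of [1] states a bound for batch size one, with leading terms $\kappa L\Delta\sigma^2/(n\varepsilon^4)+\kappa^2L^2D^2\sigma^2/\varepsilon^4$. This cannot hold for all parameters.

Take a complete graph with uniform weights, $D=\sqrt\kappa\,\varepsilon/L$, and $S=\sigma^2/\varepsilon^2$. Our first family has initial $x$-gradients of size $O(\varepsilon)$, so that corollary would give $O(\kappa KS/n+\kappa^3S+(\kappa^3+n\kappa)K)$. This contradicts the lower bound $\Omega(\kappa KS)$ when first $n$, and then $K$ and $S$, are large. The stepsizes in that corollary need not satisfy the condition $\eta_x\le\eta_y/(8\sqrt6\kappa^2)$ of [1, Theorem 4.1]. The theorem itself is consistent with our results.

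## 5 Conclusion

For small $\varepsilon$, the optimal sample complexity of (1.1) is $\Theta(\kappa L\Delta\sigma^2\varepsilon^{-4})$, whatever the number of agents. Linear speedup returns when the dissimilarity falls below order $\varepsilon/\sqrt\kappa$.

The lower bound counts synchronous sampling rounds, and its instances have dimensions that grow with $n$. The algorithm uses the problem parameters and a spanning tree. We do not claim that the noise-free term $R$ or the communication bound is optimal.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

Write $F=F_z$, $P^*=P_z^*$, $G=G_z(x,y)$ and $h=P^*-\Psi_z$. The function $h$ is $\mu$-strongly convex with minimum value zero, so $h(s)\ge\frac\mu2\|s-y^*\|^2$ on $\mathcal Y$. Put
$$\delta_k=F(x^k,w^k)-\Psi_z(w^k),\qquad\xi^k=\nabla_yF(x^k,w^k)-g^k,\qquad A_k=6\delta_k+\frac{\theta^2}\mu\|\xi^k\|^2.$$

*One iteration.* Let $\ell(s)=P^*-F(x^k,w^k)-\langle\nabla_yF(x^k,w^k),s-w^k\rangle$. For every $s\in\mathcal Y$,
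$$\ell(s)+\frac\mu2\|s-w^k\|^2\le P^*-F(x^k,s)\le h(s)\le\ell(s)+\frac{3L}2\|s-w^k\|^2+6\delta_k.\tag{A.1}$$
The first two inequalities follow from strong concavity and the definition of $h$. The third follows from smoothness in $y$ and
$$F(x^k,s)-\Psi_z(s)\le\frac{\|\nabla_xF(x^k,s)\|^2}{2L}\le\frac{\|\nabla_xF(x^k,w^k)\|^2}L+L\|s-w^k\|^2\le6\delta_k+L\|s-w^k\|^2.$$

The updates give $u^{k+1}-w^k=\theta(v^{k+1}-c^k)$. Since $3L\theta^2/2=\mu/4$, (A.1) implies
$$h(u^{k+1})\le(1-\theta)h(u^k)+\theta\ell(s)+\theta\langle g^k+\xi^k,s-v^{k+1}\rangle+\frac\mu4\|v^{k+1}-c^k\|^2+6\delta_k.$$
The projection inequality, convexity and Young's inequality give, respectively,
$$\theta\langle g^k,s-v^{k+1}\rangle\le\frac\mu2\big(\|c^k-s\|^2-\|v^{k+1}-s\|^2-\|v^{k+1}-c^k\|^2\big),$$
$$\|c^k-s\|^2\le(1-\theta)\|v^k-s\|^2+\theta\|w^k-s\|^2,$$
$$\theta\langle\xi^k,c^k-v^{k+1}\rangle\le\frac{\theta^2}\mu\|\xi^k\|^2+\frac\mu4\|v^{k+1}-c^k\|^2.$$
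Set $V_k(s)=h(u^k)+\frac\mu2\|v^k-s\|^2$. Combining these bounds with the first inequality of (A.1) gives, on every sample path and for all $s\in\mathcal Y$,
$$V_{k+1}(s)\le(1-\theta)V_k(s)+\theta\big(P^*-F(x^k,s)\big)+\theta\langle\xi^k,s-c^k\rangle+A_k.\tag{A.2}$$

*The errors.* Write $V_k=V_k(y^*)$. Then $V_0\le2G$. Since $w^k$ is a convex combination of $u^k$ and $v^k$, we have $\|w^k-y^*\|^2\le2V_k/\mu$. By (3.1), the inner descent starts with a gap of at most $18G+2\kappa V_k$.

By smoothness and strong convexity, inner step $j$ multiplies the expected gap by at most $2/3$ and adds at most $\sigma^2/(6Lb_j)$. The accumulated noise is at most $\frac{\theta\tau'}{54}\sum_{l\ge0}(8/9)^l=\theta\tau'/6$. Also, $\theta^2\mathbb E\|\xi^k\|^2/\mu\le\theta\tau'$. With $\eta=10^{-3}$, the choice of $J$ gives
$$\mathbb EA_k\le\theta\big(2\tau'+\eta G+\eta\,\mathbb EV_k\big).$$

*The dual gap.* Take $s=y^*$ in (A.2). We have $F(x^k,y^*)\ge P^*$, and the inner product has mean zero. Thus $\mathbb EV_{k+1}\le(1-\theta)\mathbb EV_k+\mathbb EA_k$. Induction gives $\mathbb EV_k\le2G+4\tau'$. Hence $\mathbb EA_k\le\theta\bar A$, where $\bar A=4\tau'+3\eta G$. With $\beta=(1-\theta)^m\le10^{-3}$, it follows that
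$$\mathbb Eh(y^+)\le\mathbb EV_m\le2\beta G+\bar A.\tag{A.3}$$

*The primal gap.* Let $s=(\hat y_i(x^+))_{i\le n}$ and $Z=F(x^+,s)-P^*$. Strong concavity gives
$$Z\ge F(x^+,s)-F(x^+,y^*)\ge\frac\mu2\|s-y^*\|^2.$$
Consequently $V_0(s)\le3G+2Z$. With $\bar\xi=\sum_k\omega_k\xi^k$, we also have $\langle\bar\xi,s-y^*\rangle\le\|\bar\xi\|^2/\mu+Z/2$.

Unroll (A.2) at this $s$. Using $V_m(s)\ge0$, $\sum_k\omega_k=1-\beta$ and the convexity of $F(\cdot,s)$, we get
$$\Big(\frac12-3\beta\Big)Z\le3\beta G+\frac{\|\bar\xi\|^2}\mu+\sum_k\omega_k\langle\xi^k,y^*-c^k\rangle+\frac1\theta\sum_k\omega_kA_k.$$
The $\xi^k$ are martingale differences. So the first sum has mean zero, and $\mathbb E\|\bar\xi\|^2/\mu\le\sum_k\omega_k^2\tau'/\theta\le\tau'$. Hence $\mathbb EZ\le3(3\beta G+\tau'+\bar A)$. Adding (A.3) yields
$$\mathbb EG_z(x^+,y^+)\le(11\beta+12\eta)G+19\tau'\le G/12+\tau.$$

*The cost.* There are $O(mJ)$ averagings. The number of sampling rounds is at most
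$$m\Big(1+J+\frac{\theta\sigma^2}{\mu\tau'}+\frac{36\sigma^2}{L\theta\tau'}\Big)=O\Big(\sqrt\kappa\log2\kappa+\frac{\sigma^2}{\mu\tau}\Big).\qquad∎$$

### A.2 Proof of Lemma 3.2

Let $y$ be the point computed in step 1. Put $s=(\hat y_i(z))_{i\le n}$ and $\xi=\nabla_yF_z(z,y^\circ)-g$. Concavity, smoothness and the projection inequality give
$$
\begin{aligned}
P_z(z)-F_z(z,y)&\le\langle g+\xi,s-y\rangle+\tfrac L2\|y-y^\circ\|^2\\
&\le\tfrac L2\|s-y^\circ\|^2+D\|\xi\|\le LD^2+\frac{\|\xi\|^2}{2L}.
\end{aligned}
$$
Adding (3.1) shows that $\mathbb EG_z(z,y)\le18E+2LD^2+\tau\le2^I\tau$.

By Lemma 3.1, call $j$ reduces an expected gap of at most $2^j\tau$ to at most $2^j\tau(\frac1{12}+\frac14)\le2^{j-1}\tau$. The final expected gap is therefore at most $\tau$. The stochastic costs of the calls form a geometric series with sum $O(\sigma^2/(\mu\tau))$. ∎

### A.3 Proof of Lemma 3.3

Write $G=G_z(x,y)$ and $g=2L(z-x)$, and let $x_y$ minimize $F_z(\cdot,y)$. Then $\frac L2\|x-x_y\|^2\le G$. The difference $F_x-F_z$ is an affine function of the primal variable with slope $g$. Therefore
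$$
\begin{aligned}
G_x(x,y)&=\max_{x'}\big\{P_z(x)-F_z(x',y)+\langle g,x-x'\rangle\big\}\\
&\le G+\langle g,x-x_y\rangle+\frac{\|g\|^2}{2L}\le2G+4L\|x-z\|^2.
\end{aligned}
$$
Since $P_z(x)\le P_z^*+G\le\Phi(z)+G$, we have $L\|x-z\|^2\le G+\Phi(z)-\Phi(x)$. This proves (3.2).

For (3.3), write $\nabla\Phi(x)=\nabla P_z(x)-2L(x-p)-2L(p-z)$. The squared norms of the three terms are at most $8\kappa LG$, $8LG$ and $8L\mathcal E(z)$. Three times their sum is at most the right side of (3.3). ∎

### A.4 Proof of Lemma 3.4

Fix $x$ and let $\bar y$ maximize $\bar f(x,\cdot)$. Put $d_i=\hat y_i(x)-\bar y$ and $\zeta_i=\|\nabla_y(f_i-\bar f)(x,\bar y)\|$. Optimality gives $\langle\nabla_y\bar f(x,\bar y),d_i\rangle\le0$. By strong concavity,
$$0\le\Phi_i(x)-f_i(x,\bar y)\le\zeta_i\|d_i\|-\frac\mu2\|d_i\|^2\le\frac{\zeta_i^2}{2\mu}.$$
Averaging over $i$ proves the first claim. The same display gives $\|d_i\|\le2\zeta_i/\mu$. Hence $\|\nabla\Phi(x)-\nabla\bar\Phi(x)\|\le\frac Ln\sum_i\|d_i\|\le2\kappa\zeta$. ∎

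### A.5 Proof of Lemma 3.5

Let $\mathcal B$ be the event in question. It is determined by $v$, the seed and the answers from the first $N-1$ rounds. Let $\mathbb P_0$ be the law of these variables when each answer $av+\xi$ is replaced by $\xi$. The answers $\langle v,y\rangle$ are kept.

The density $\mathcal L=d\mathbb P/d\mathbb P_0$ is a product of $k(N-1)$ Gaussian likelihood ratios. Given $v$ and the past, each has second moment $e^{a^2q/s^2}\le e^{q/s^2}$ under $\mathbb P_0$. Thus $\mathbb E_0\mathcal L^2\le e^{q/64}$.

Under $\mathbb P_0$, condition on the seed and all the noise. Apply Gram–Schmidt to the chosen vectors $y$ in order. When $y$ is already in the current span, add a new orthonormal direction by a fixed rule. This gives orthonormal vectors $o_1,\dots,o_{kN}$, with $o_j$ determined by $\langle v,o_1\rangle,\dots,\langle v,o_{j-1}\rangle$.

Given those inner products, the remaining component of $v$ is uniform on a sphere in the orthogonal complement of $o_1,\dots,o_{j-1}$. By induction, $(\langle v,o_j\rangle)_{j\le kN}$ has the same law as the first $kN$ coordinates of $v$.

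On $\mathcal B$, this vector has norm at least $1/2$. Fix a $1/2$-net of the unit sphere of $\mathbb R^{kN}$ with at most $5^{kN}$ points. Some net point then has inner product at least $1/4$ with the vector. For a fixed unit vector $e$, the spherical cap bound [18, Lemma 2.2] states that $\mathbb P(\langle v,e\rangle\ge r)\le e^{-qr^2/2}$ for $0\le r<1$. Hence $\mathbb P_0(\mathcal B)\le5^{kN}e^{-q/32}$.

By Cauchy–Schwarz, $\mathbb P(\mathcal B)\le(\mathbb E_0\mathcal L^2\cdot\mathbb P_0(\mathcal B))^{1/2}\le5^{kN/2}e^{-q/128}$. ∎

### A.6 Proof of Lemma 3.6

*Derivative bounds.* All derivatives are measured in operator norm. The Hessian of $H$ is tridiagonal with bounded entries, and
$$-CT\le H\le0,\qquad\|\nabla H\|\le C\sqrt T,\qquad\|\nabla^2H\|\le C.$$
The map $\rho$ has norm at most $2\varrho$. Its first and second derivatives are bounded by $C$ and $C/\varrho$. Thus $\|\nabla_xH(w(x))\|\le C_2\sqrt T$, with $C_2\ge1$ independent of $\varrho$. Take $\varrho=1+C_2\sqrt T$. Then $H(w(x))$ has a bounded Hessian.

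The functions $a_t,B_t$ and their first two derivatives are bounded by absolute constants. Indeed, $\pi'$ and $\pi''$ are bounded, and the radial cutoffs vary only at radii between $1$ and $3$.

Both $a_t$ and $B_t$ are supported in the closed set $\{w_{t-1}\ge4,\ r_t\le3\}$. These sets are disjoint, because $w_{t'-1}\ge4$ with $t'>t$ forces $r_t\ge4$. The closed sets $\{y^1\in\mathbb B^d:\langle e_{t-1},y^1\rangle\ge3/4\}$ are also disjoint.

So near any point, at most one summand is nonzero in each $c_i^j$ and in the last sum of (3.4). These sums therefore have bounded values and bounded first and second derivatives. In addition, $\|c_i^j\|\le1$.

*(a)* Fix $x$. The map $c_i^j$ depends only on the dual blocks before block $j$. The second derivative of $\frac12\|y^j-c_i^j\|^2$ along a direction $h=(h^1,h^2,h^3)$ is
$$\|h^j-(c_i^j)'[h]\|^2-\langle y^j-c_i^j,(c_i^j)''[h,h]\rangle\ge\tfrac12\|h^j\|^2-C_3\sum_{l<j}\|h^l\|^2$$
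for an absolute constant $C_3$. Enlarging $C_3$, the second derivative of the last sum of (3.4) is at most $C_3\|h^3\|^2$. The choices
$$M_3=2C_3+2,\qquad M_2=2C_3M_3+2,\qquad M_1=2C_3(M_2+M_3)+2$$
make $g_i$ $1$-strongly concave in $y$.

Smoothness follows from the derivative bounds. Only the squares with $j=2,3$ depend on $i$. They do not involve $x$, and their gradients are bounded.

*(b)* Set $y^1=c_i^1$, then $y^2=c_i^2$, then $y^3=c_i^3$. This point is feasible, and all three squares vanish there.

If $B_t(w)\ne0$, then $a_t(w)=1$, and so $y=(e_{t-1},v_{it},e_t)$. Since $\psi(1)=1$ and $\psi'(1)=0$, the last sum of (3.4) and its $y$-gradient vanish. They also vanish if every $B_t(w)$ is zero. Thus $\nabla_yg_i=0$ at this point, and the maximum equals $\Phi_0(x)$. The bound on the initial gap follows from $-CT\le H\le0$.

If $\|x\|\ge\varrho$, then $\|\nabla\Phi_0(x)\|\ge\varrho-C_2\sqrt T=1$. Otherwise $\rho$ is the identity near $x$. Let $t\ge1$ be the first index with $w_t<6$. Since $w_{t-1}\ge6$ and $\Gamma',\phi\ge0$,
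$$\langle e_t,\nabla\Phi_0(x)\rangle\le w_t-\phi'(w_t)\le-1.$$
The last step uses $\phi'\ge0$ when $w_t\le-1$, and $\phi'\ge7$ when $-1<w_t<6$.

*(c)* Consider a $t$-safe point. We have $\pi(w_l)=0$ for $l\ge t$, so replacing $e_t,\dots,e_T$ by zero changes none of $r_1,\dots,r_T$. All summands with index below $t$ are therefore unchanged. All summands with index above $t$ vanish both before and after the replacement.

At index $t$, the summands of $c_i^1$ and $c_i^2$ are unchanged. The summand of $c_i^3$ vanishes in both functions, since $\psi(\langle v_{it},y^2\rangle)=0$. Finally, $r_t=0$ and $\psi(\langle e_t,y^3\rangle)=0$. The $t$-th terms of $H$ and of the last sum therefore add up to $-\Gamma(w_{t-1}-5)\phi(0)$ in both functions.

Thus $g_i=g_i^t$ on the set of $t$-safe points. This set is relatively open in a convex domain with nonempty interior, so the gradients agree there.

In $g_i^t$, the keys with index above $t$ have coefficient zero, and $v_{it}$ occurs only in $c_i^2$. Since the supports are disjoint and the keys are unit vectors, $\|c_i^2\|^2=\sum_{l\le t}\psi(\langle e_{l-1},y^1\rangle)^2$, which involves no key. Expanding $-\frac{M_2}2\|y^2-c_i^2\|^2$ proves the last claim. ∎
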